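# A Cheeger-Constant Data-Rate Theorem for Concave Signal Temporal Logic Tasks on Fully Actuated Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a sensor must tell an actuator in order to guarantee a signal temporal logic (STL) task. The system is fully actuated, with a constant input matrix and unconstrained input. Its unknown drift and noise are jointly bounded by $W$ in the Euclidean norm, and the channel is noiseless and has no delay. Consider an "always" task whose sufficiently robust states form a convex body $K$. Its least worst-case average data rate, in nats per unit time, lies between $Wh(K)$ and $Wh(K)\big(1+C\sqrt{\ln(1+\kappa)/\kappa}\big)$. Here $h(K)$ is the Cheeger constant of $K$, $\kappa\ge1$ is its product with the inradius, and $C$ is an absolute constant. The rate is thus known up to an absolute factor in every dimension, and asymptotically exactly as $\kappa\to\infty$. The lower bound covers all clocked event-triggered controllers. The result extends to conjunctions of such tasks with nested "eventually" tasks, which cost nothing at leading order. With a robustness slack and an additive error, it also extends to nonconcave "always" tasks.

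## I. Introduction

Signal temporal logic [2] expresses timed requirements on continuous signals, and its robust semantics [3] measure the margin by which they hold. Funnel feedback can enforce a concave fragment of the logic on fully actuated systems with unknown drift [4]. Lindemann, Maity, Baras and Dimarogonas [1] showed that this feedback can be event-triggered, and they observed a 97.6% reduction in transmissions in a simulation. Their motivation was limited bandwidth. A count of events does not measure bandwidth, however: each event carries a real state vector, and its timing carries information as well [5]. This leaves open how much information the task itself requires, and which feature of the formula determines that amount.

The classical data-rate theorem [6] and invariance entropy [7] attribute the need for communication to unstable dynamics. For an integrator they give the rate zero, although a disturbed integrator cannot meet a constraint without communication. Tomar, Rungger and Zamani [8] treat disturbances by an invariance feedback entropy, which equals the minimal rate and is defined as an infimum over covers. A counterpart for reachability is given in [9]. The explicit lower bound of [8] for linear systems depends on the constraint set through its volume. It is tight for certain systems, but the volume bound can miss the true rate by an arbitrary factor (Section V). For stochastic systems with expected costs, the rate is characterized up to a logarithmic term by an information-theoretic optimization problem [10]. We know of no earlier geometric formula for the worst-case rate that holds for all convex constraints with constants independent of the dimension.

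This paper proves such a formula. We take the system of [1] with a constant input matrix and a known Euclidean bound $W$ on drift plus noise. For a concave "always" task, the minimal average rate is then $W$ times the Cheeger constant of the robustness superlevel set, up to a factor bounded by an absolute constant. The factor tends to one as the product of the Cheeger constant and the inradius grows. Costs of successive "always" requirements add, and "eventually" requirements are free at leading order. In particular, a task can be much cheaper than regulating the state. Keeping $n$ coordinates within $\pm\gamma$ costs asymptotically $\pi W\sqrt n/\gamma$ nats per unit time, while keeping the state in a ball of radius $\gamma$ costs asymptotically $Wn/\gamma$.

The lower bound refines the volume-counting method of [6], [8]. Most of the work is in the matching controller, whose codewords are Brownian paths, and which draws on several known ideas. Lemma 2 is a reverse Cheeger inequality in the tradition of [11]–[13], and its union argument is a perimeter analogue of Petridis's lemma [14]. The choice of a codeword in Lemma 3 resembles the Poisson functional representation [15]. Transmitting the index of a good random codebook is Newman's device [16]. We apply that device on all dyadic time scales, and we gain the lookahead it needs by delaying the disturbance in directions in which the constraint is wide. This removes the dependence on the dimension.

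Section II collects the background and Section III poses the problem. Section IV states and proves the results, Section V evaluates them on examples, and Section VI concludes.

## II. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B$ for its closed unit ball, and $|A|$ for Lebesgue measure. Sums of sets are Minkowski sums, and $A^t:=\{x:\operatorname{dist}(x,A)<t\}$. A convex body is a compact convex set with nonempty interior. The letter $C$ denotes absolute constants, which may change from line to line.

The system is
$$\dot x(t)=f(x(t))+g\,u(t)+w(t),\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$
where $x_0$ and $g$ are known and the input is unconstrained.

**Assumption 1.** The matrix $g$ is constant and $gg^T$ is positive definite. The pair $(f,w)$ can be any pair with $f$ locally Lipschitz, $w$ piecewise continuous, and $\|f(x)+w(t)\|\le W$ for all $x,t$. Only the bound $W>0$ is known.

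After applying a right inverse of $g$, we may take $g=I$. The accumulated disturbance
$$z(t):=x(t)-x(0)-\int_0^tu(t')\,dt'$$
is $W$-Lipschitz. We set $z(t):=0$ for $t<0$.

### A. Signal Temporal Logic

A predicate $\mu$ is given by a continuous function $p:\mathbb R^n\to\mathbb R$, and its robustness is $\rho^\mu(x,t):=p(x(t))$. Following [3], negation changes the sign, conjunction takes the minimum, and disjunction takes the maximum. For $0\le a\le b<\infty$,
$$\rho^{G_{[a,b]}\phi}(x,t):=\min_{t'\in[t+a,t+b]}\rho^\phi(x,t'),\qquad \rho^{F_{[a,b]}\phi}(x,t):=\max_{t'\in[t+a,t+b]}\rho^\phi(x,t').$$
If $\psi$ has no temporal operator, its robustness is a function $\rho^\psi(x)$ of the state, and we put
$$K_r^\psi:=\{x:\rho^\psi(x)\ge r\}.$$
The smoothed conjunctions of [1] are covered by regarding each of them as a single predicate.

### B. Event-Triggered Control over a Digital Channel

**Definition 1.** A *digital controller* on a bounded time interval has finitely many clock instants, chosen by the designer and spaced as finely as desired. At each instant the sensor sends a symbol from a finite alphabet. The symbol may be any function of the state history. The input is piecewise continuous and is determined by the time and the symbols received so far. The *size* of the controller is the number of different symbol strings that occur as $(f,w)$ ranges over Assumption 1.

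One symbol may stand for silence, as in [17]. Hence every event-triggered controller with a clock and finite packets is a digital controller, and its size accounts for both payload and timing. The logarithm of the size is the information sent, in nats. The sensor knows the input, so it also knows $z$ up to the present time.

### C. Cheeger Constant and Principal Frequency

For a compact set $K$ with nonempty interior, the Cheeger constant is
$$h(K):=\inf\{\operatorname{Per}(A)/|A| : A\subseteq K,\ |A|>0\},$$
where $\operatorname{Per}$ is the De Giorgi perimeter. For a bounded open set $\Omega$, the first Dirichlet eigenvalue is
$$\lambda(\Omega):=\inf_{0\neq U\in H_0^1(\Omega)}\int\|\nabla U\|^2\Big/\int U^2 .$$
For a convex body $K$, let $\lambda(K)$ refer to its interior, let $\gamma(K)$ be its inradius, and put
$$\kappa(K):=h(K)\gamma(K),\qquad \varepsilon(K):=\sqrt{\ln(1+\kappa(K))/\kappa(K)}\le1 .$$
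We use the following standard facts.

**(P1)** [18] Perimeter is lower semicontinuous under $L^1$ convergence, and
$$\operatorname{Per}(E\cup E')+\operatorname{Per}(E\cap E')\le \operatorname{Per}(E)+\operatorname{Per}(E').$$
By compactness in BV and the isoperimetric inequality, $h(K)$ is positive and attained. For compact $A\ne\emptyset$ and $t>0$, the coarea formula gives $|A^t|=|A|+\int_0^t\operatorname{Per}(A^{t'})\,dt'$.

**(P2)** Every convex body satisfies Cheeger's inequality $h(K)\le2\sqrt{\lambda(K)}$ [19], as well as $\kappa(K)\ge1$. For the latter, note that the distance $d$ to $\partial K$ is concave on $K$. So $(\gamma-d)^2/(2\gamma)$ has gradient of norm at most $1$ and distributional Laplacian at least $1/\gamma$. The divergence theorem then gives $\operatorname{Per}(A)\ge|A|/\gamma$.

**(P3)** [20] Let $\Omega$ be bounded, open and connected, with $\lambda=\lambda(\Omega)$. It has a positive, bounded, continuous first eigenfunction $\Phi$. Let $y$ be a Brownian path on $[0,1]$ with $y(0)=0$ and $y(1)\sim\mathcal N(0,sI)$. For $e\in\Omega$,
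$$\mathbb E\big[\Phi(e+y(1))\,\mathbf 1\{e+y([0,1])\subset\Omega\}\big]=\exp(-\lambda s/2)\,\Phi(e).$$
Moreover, $s^{-1}\ln\Pr(e+y([0,1])\subset\Omega)\to-\lambda/2$ as $s\to\infty$.

**(P4)** (Lieb [21]) For nonempty bounded open sets $\Omega,\Omega'$, there is a vector $v$ with $\lambda(\Omega\cap(\Omega'+v))\le\lambda(\Omega)+\lambda(\Omega')$.

## III. Problem Definition

We work with the formulas
$$\begin{aligned}
\psi&::=\mu\mid\neg\mu\mid\psi_1\wedge\psi_2\mid\psi_1\vee\psi_2,\\
\vartheta&::=\psi\mid\vartheta_1\wedge\vartheta_2\mid\vartheta_1\vee\vartheta_2\mid F_{[a,b]}\vartheta,\\
\theta&::=\vartheta\wedge\textstyle\bigwedge_k G_{[a_k,b_k]}\psi_k .
\end{aligned}\tag{2}$$
The last conjunction is finite, its intervals may overlap, and either part of $\theta$ may be absent. This includes the bounded-time sequential and nested tasks of [1]. Fix a required robustness $r$.

**Assumption 2.** Each $\rho^{\psi_k}$ is concave and each $K_r^{\psi_k}$ is bounded.

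**Assumption 3.** Some continuous signal $x^*$ with $x^*(0)=x_0$ has $\rho^\theta(x^*,0)>r$.

These correspond to the concavity, well-posedness and satisfiability conditions of [1]. No concavity is required inside $\vartheta$. Put
$$\mathcal I:=\bigcup_k[a_k,b_k],\qquad K(t):=\bigcap_{k:\,t\in[a_k,b_k]}K_r^{\psi_k}\quad(t\in\mathcal I).$$
Each $K(t)$ is a convex body with $x^*(t)$ in its interior.

To separate the sustained cost of a task from one-time costs, let $\theta_T$ be $\theta$ with all intervals multiplied by $T$. Let $N(\theta_T,r)$ be the least size of a digital controller that guarantees $\rho^{\theta_T}(x,0)\ge r$. Define
$$\underline R(\theta,r):=\liminf_{T\to\infty}\frac{\ln N(\theta_T,r)}{T},\qquad \overline R(\theta,r):=\limsup_{T\to\infty}\frac{\ln N(\theta_T,r)}{T}.$$
For $\theta=G_{[1,2]}\psi$, these are the rates per unit time needed to maintain $\psi$.

**Problem 1.** Determine $\underline R$ and $\overline R$ from the geometry of the predicates, with constants that do not depend on the dimension or the formula.

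## IV. Control Synthesis

The following theorem solves Problem 1.

**Theorem 1 (Main Result).** Let $\theta$ be of the form (2), and let Assumptions 1–3 hold. Then
$$W\int_{\mathcal I}h(K(t))\,dt\;\le\;\underline R(\theta,r)\;\le\;\overline R(\theta,r)\;\le\;W\int_{\mathcal I}h(K(t))\big(1+C\varepsilon(K(t))\big)\,dt .$$
The upper bound is achieved by deterministic controllers whose input is constant between clock instants.

Without concavity, the same leading term appears once some robustness is given up.

**Theorem 2.** Let Assumption 1 hold and let $\theta=G_{[1,2]}\psi$, where $\rho^\psi$ is $L$-Lipschitz and $K_r^\psi$ is bounded. Let $r'>r$ be such that $K_{r'}^\psi$ has nonempty interior, and put $\delta:=(r'-r)/(5L)$. Then
$$Wh(K_r^\psi)\le\underline R(\theta,r)\le\overline R(\theta,r)\le Wh(K_{r'}^\psi)+\frac{CW}{\delta}\ln\big(2+n+\delta\,h(K_{r'}^\psi)\big).$$

The proofs take four steps. Lemma 1 gives the lower bound. Lemma 2 shows that $2\sqrt\lambda$ barely exceeds $h$ once the set is slightly enlarged. Lemma 3 and Theorem 3 construct a controller with rate close to $2W\sqrt\lambda$. Lemmas 4 and 5 fit this controller into a convex body and connect the phases of a task.

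**Lemma 1.** Let $K$ be compact with nonempty interior. Suppose that a digital controller guarantees $x(t)\in K$ on $[a,b]$, where $b\ge a+1$. Take $f=0$ and fix an admissible $w$ on $[0,a]$. Then the admissible continuations of $w$ produce at least
$$\frac{|WB|}{|K|}\exp\big(Wh(K)(b-a-1)\big)$$
different symbol strings during $(a,b]$.

*Proof.* Write $h=h(K)$. Suppose that $A\neq\emptyset$ is compact and that $A+\alpha B$ lies in a translate of $K$. By (P1), $|A+\alpha B|\ge(1+h\alpha)|A|$. Applying this in $k$ steps of size $\alpha/k$ and letting $k\to\infty$ gives
$$|A+\alpha B|\ge \exp(h\alpha)|A|. \tag{3}$$

For each string $\omega$ that can occur during $(a,t]$, let $A_\omega(t)\subseteq K$ be the closure of the set of states at time $t$ that are compatible with it. Put $V(t):=\sum_\omega|A_\omega(t)|$.

The increment $z(a+1)-z(a)$ takes every value in $WB$. Given $\omega$, it differs from $x(a+1)$ by a fixed vector. Hence $V(a+1)\ge|WB|$.

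Between clock instants, the input is determined by $\omega$ and the disturbance can be continued freely. Over a duration $t'$, each $A_\omega$ is therefore translated and enlarged by $Wt'B$, while remaining in $K$. By (3), $V$ grows by a factor of at least $\exp(Wht')$. At a clock instant, each set is covered by the finitely many sets of its extensions, so $V$ does not decrease.

Thus $V(b)\ge|WB|\exp(Wh(b-a-1))$. Each term of $V(b)$ is at most $|K|$, which proves the claim. ∎

The next lemma does not require convexity. Its constant $1/4$ is what makes the leading term of Theorem 1 exact.

**Lemma 2.** For every compact $K$ with nonempty interior and every $\delta>0$,
$$\lambda(K^\delta)\le h(K)^2/4+\pi^2/\delta^2 .$$

*Proof.* Let $A\subseteq K$ attain $h=h(K)$, and put $\mathcal F(E):=\operatorname{Per}(E)-h|E|$. For every $v$ we have $\mathcal F(A+v)=0$, and $\mathcal F\ge0$ on subsets of $A+v$. For a bounded set $E$ of finite perimeter, (P1) gives
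$$\mathcal F(E\cup(A+v))\le\mathcal F(E)-\mathcal F(E\cap(A+v))\le\mathcal F(E).$$
So $\mathcal F\le0$ on finite unions of translates of $A$. By lower semicontinuity, the same holds on bounded countable unions.

Let $D\subseteq K$ be the support of the measure $\mathbf 1_A\,dx$. For $t>0$, let $E$ be the union of the sets $A+v$ over rational vectors $v$ with $\|v\|<t$. Then $E\subseteq D^t$ up to a null set. Conversely, put $Y:=D^t\setminus E$. The continuous function $v\mapsto|Y\cap(A+v)|$ vanishes at these rational vectors, so
$$0=\int_{\|v\|<t}|Y\cap(A+v)|\,dv=\int_Y|A\cap(x+tB)|\,dx .$$
The last integrand is positive on $D^t$, and hence $|Y|=0$. Therefore $\operatorname{Per}(D^t)\le h|D^t|$. By (P1), the function $V(t):=|D^t|$, with $V(0):=|D|$, is absolutely continuous and satisfies $V'\le hV$ almost everywhere.

Put $\bar\lambda:=h^2/4+\pi^2/\delta^2$ and
$$\chi(t):=\exp(-ht/2)\Big(\cos\frac{\pi t}{\delta}+\frac{h\delta}{2\pi}\sin\frac{\pi t}{\delta}\Big).$$
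Then $\chi''+h\chi'+\bar\lambda\chi=0$, $\chi(0)=1$ and $\chi'(0)=0$. The first zero $t_1$ of $\chi$ is smaller than $\delta$. The function $U(x):=\chi(\min\{\operatorname{dist}(x,D),t_1\})$ is therefore Lipschitz with compact support in $K^\delta$. It satisfies
$$\int\|\nabla U\|^2=\int_0^{t_1}\chi'^2V',\qquad \int U^2=V(0)+\int_0^{t_1}\chi^2V'=-2\int_0^{t_1}\chi\chi'V .$$
The differential equation and an integration by parts give
$$\bar\lambda\int U^2=\int_0^{t_1}(2\chi'\chi''+2h\chi'^2)V=\chi'(t_1)^2V(t_1)+\int_0^{t_1}\chi'^2(2hV-V').$$
Since $2hV-V'\ge V'$, the right side is at least $\int\|\nabla U\|^2$. ∎

We turn to the controller. Let $\Omega,\lambda,\Phi,s$ be as in (P3), and fix $\Lambda_0>0$. Consider a state $e\in\Omega$, a disturbance increment $v$, and a list of paths $y_1,y_2,\dots$ on $[0,1]$. Call an index $J$ *usable* if
$$e+\alpha v+y_J(\alpha)\in\Omega\quad\text{for all }\alpha\in[0,1], \tag{4}$$
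and the new state $e':=e+v+y_J(1)$ satisfies
$$J\le(1+\Lambda_0)\exp\Big(\lambda s+\frac{\|v\|^2}{s}\Big)\frac{\Phi(e')^2}{\Phi(e)^2}. \tag{5}$$
A large index is thus allowed only when it increases $\Phi$ accordingly. These ratios will telescope over time.

**Lemma 3.** Let the $y_J$ be independent Brownian paths as in (P3). For each fixed $(e,v)$, a usable index exists with probability at least $1-\exp(-\Lambda_0)$.

*Proof.* Let $X_J:=\Phi(e+v+y_J(1))^2$ if (4) holds, and $X_J:=0$ otherwise. By (P3) and the Cameron–Martin formula for the shift $\alpha\mapsto\alpha v$,
$$\exp(-\lambda s/2)\,\Phi(e)=\mathbb E\Big[\sqrt{X_1}\,\exp\Big(-\frac{v^Ty_1(1)}{s}-\frac{\|v\|^2}{2s}\Big)\Big].$$
The exponential factor has second moment $\exp(\|v\|^2/s)$. The Cauchy–Schwarz inequality therefore gives $\mathbb EX_1\ge(1+\Lambda_0)c$, where
$$c:=\frac{\exp(-\lambda s-\|v\|^2/s)\,\Phi(e)^2}{1+\Lambda_0}.$$
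The index $J$ is usable exactly when $X_J\ge Jc$. Moreover,
$$\sum_{J\ge1}\Pr(X_J\ge Jc)=\mathbb E\lfloor X_1/c\rfloor\ge\Lambda_0 .$$
By independence, the probability that no index is usable is at most $\exp(-\Lambda_0)$. ∎

Lemma 3 handles one given pair $(e,v)$, whereas a controller must handle all disturbances. A direct union bound would add a term of order $\ln n$ to each message. The next theorem replaces $n$ in that term by a parameter $n_0$, at the price of reacting later in all but the first $n_0$ directions.

**Theorem 3.** Let Assumption 1 hold. Let $\Omega$ be a nonempty bounded open set with $\lambda=\lambda(\Omega)$, let $\delta>0$, and let $n_0\ge1$ be an integer. Given an orthonormal basis $\xi_1,\dots,\xi_n$, put $n_j:=16^jn_0$ and
$$H_0:=\operatorname{span}\{\xi_i:i\le n_0\},\qquad H_j:=\operatorname{span}\{\xi_i:n_{j-1}<i\le n_j\}\quad(j\ge1),$$
$$Z:=2\delta B+\sum_{j\ge1}2^j\delta\,(B\cap H_j).$$
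There is a point $e_0\in\Omega$ with the following property. For every $T$, some digital controller whose symbols depend only on $z$ guarantees
$$x(t)-x(0)+e_0\in\Omega+\delta B+Z\qquad(0\le t\le T), \tag{6}$$
and the sizes $N_T$ of these controllers satisfy
$$\limsup_{T\to\infty}\frac{\ln N_T}{T}\le2W\sqrt\lambda+\frac{CW}{\delta}\ln(2+n_0+\delta\sqrt\lambda). \tag{7}$$
If $\Omega$ is convex, the term $\delta B$ can be dropped from (6) and the input is constant between clock instants.

*Proof.* Replace $\Omega$ by a connected component with the same eigenvalue, and choose $e_0$ with $\Phi(e_0)\ge\frac12\sup\Phi$. Put
$$\tau:=\frac\delta W,\quad s:=\frac{\delta}{\sqrt\lambda},\quad \eta:=\frac1{1+\delta\sqrt\lambda},\quad \ell:=\ln(2+n_0+\delta\sqrt\lambda),\quad m:=\lceil T/\tau\rceil .$$
Slot $k$ is the interval $[k\tau,(k+1)\tau)$. A message is sent at the start of each of the slots $1,\dots,m$.

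*Step 1: a delayed and rounded disturbance.* Let $P_j$ be the orthogonal projection onto $H_j$, and call $P_jv$ the level-$j$ part of $v$. Define
$$\bar z_k:=\sum_{j\ge0}P_j\,z\big((k+1-2^j)\tau\big).$$
Obtain $\hat z_k$ by rounding the $\xi_i$-coordinate of $\bar z_k$ to a nearest multiple of $\eta\delta/i$. Then $\hat z_0=0$ and $\|\hat z_k-\bar z_k\|\le\eta\delta$. The increments $v_k:=\hat z_k-\hat z_{k-1}$ have three properties.

(a) At time $k\tau$, the sensor knows $P_jv_{k'}$ for every $k'<k+2^j$.

(b) The $\xi_i$-coordinate of $v_k$ is a multiple of $\eta\delta/i$ of modulus at most $\delta+\eta\delta/i$, so it has at most $5i/\eta$ possible values. The parts of levels $0,\dots,j$ therefore have at most $M_j:=(5n_j/\eta)^{n_j}$ joint values.

(c) We have $\sum_{k=1}^m\|v_k\|^2\le m\delta^2(1+8\eta)$. Indeed, the levels are orthogonal and each is merely shifted in time, so
$$\sum_{k=1}^m\|\bar z_k-\bar z_{k-1}\|^2\le\sum_{k=1}^m\|z(k\tau)-z((k-1)\tau)\|^2\le m\delta^2 .$$
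Rounding changes each increment by at most $2\eta\delta$, and $(1+2\eta)^2\le1+8\eta$.

*Step 2: the codebook.* Put $\Lambda_j:=\ln4+2^{j+1}\ln M_j$ and $S_j:=\lceil\Lambda_j/\ln2\rceil$. Then
$$\ln(1+\Lambda_j)+\ln S_j\le C(j+\ell). \tag{8}$$

A *$0$-book* is an infinite list of paths. For $j\ge1$, a *$j$-book* is a list of $S_j$ ordered pairs of $(j-1)$-books. A $j$-book is used for a block of $2^j$ consecutive slots. A *$j$-situation* consists of a state $e\in\Omega$ and the parts of levels $\ge j$ of all increments in such a block. We define recursively when a book *serves* a situation, and how it is then *run*.

- A $0$-book serves $(e,v)$ if it has a usable index. Running it means sending the least usable index $J$ and replacing $e$ by $e+v+y_J(1)$.
- A pair of $(j-1)$-books is *good* for a $j$-situation if two conditions hold for every choice, among the values in (b), of the parts of levels $<j$ in the block. The first book serves the $(j-1)$-situation of the first half. The second book serves that of the second half, whose state is the one produced by running the first book.
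- A $j$-book serves a $j$-situation if it contains a good pair. Running it means sending the position of the first good pair and then running its two books in turn.

By induction, a book that serves a situation can be run to the end of its block, whatever the remaining parts of the increments are. By (a), each situation is known to the sensor when its block starts. The procedure is therefore causal.

Now let all paths be independent Brownian paths as in (P3). We claim that a random $j$-book fails to serve any one given $j$-situation with probability at most $\exp(-\Lambda_j)$. For $j=0$ this is Lemma 3.

Assume the claim for $j$, and fix a $(j+1)$-situation. There are at most $M_j^{2^{j+1}}$ choices of the parts of levels $\le j$. For each choice, the first book of a random pair fails with probability at most $\exp(-\Lambda_j)$. If it serves, the state that it produces is independent of the second book, which then fails with conditional probability at most $\exp(-\Lambda_j)$. So the pair fails to be good with probability at most
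$$2M_j^{2^{j+1}}\exp(-\Lambda_j)=\tfrac12 .$$
All $S_{j+1}$ independent pairs fail with probability at most $2^{-S_{j+1}}\le \exp(-\Lambda_{j+1})$. This proves the claim.

Let $j_*$ be the least integer such that $2^{j_*}\ge m$ and $H_j=\{0\}$ for all $j\ge j_*$. A $j_*$-situation consists of a state alone. Fix one $j_*$-book that serves $e_0$, give it to both sensor and actuator, and run it for $m$ slots. From here on nothing is random. Only finitely many increment sequences are possible, so the alphabets are finite.

*Step 3: the input and the trajectory.* The messages identify the index $J_k$ and the path $y^{(k)}$ selected in slot $k$. The states of the procedure satisfy $e_k=e_{k-1}+v_k+y^{(k)}(1)$.

Let $\tilde y^{(k)}$ be a piecewise linear path that has the same endpoints as $y^{(k)}$ and stays within $\delta$ of it. If $\Omega$ is convex, take instead $\tilde y^{(k)}(\alpha):=\alpha y^{(k)}(1)$. The actuator applies $u=0$ in slot $0$. In slot $k\ge1$ it applies the time derivative of $\tilde y^{(k)}(t/\tau-k)$.

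In slot $0$, (6) follows from $\|z(t)\|\le\delta$. For $t=(k+\alpha)\tau$ with $k\ge1$ and $\alpha\in[0,1]$,
$$x(t)-x(0)+e_0=\big[e_{k-1}+\alpha v_k+\tilde y^{(k)}(\alpha)\big]+\big[z(t)-(1-\alpha)\hat z_{k-1}-\alpha\hat z_k\big].$$
By (4), the first bracket lies in $\Omega+\delta B$. In the convex case it equals $(1-\alpha)e_{k-1}+\alpha e_k\in\Omega$.

In the second bracket, replacing $\hat z$ by $\bar z$ makes an error of at most $\delta$. The level-$j$ part of what remains has norm at most
$$(1-\alpha)(\alpha+2^j)\delta+\alpha(\alpha+2^j-1)\delta=2^j\delta .$$
So the second bracket lies in $Z$, which proves (6).

*Step 4: the number of strings.* Take logarithms in (5) and sum over the slots. The values of $\Phi$ telescope. By (c) and the choices of $s$, $\eta$ and $e_0$,
$$\sum_{k=1}^m\ln J_k\le\Sigma:=m\big(2\delta\sqrt\lambda+8+\ln(1+\Lambda_0)\big)+\ln4 .$$
For any $\nu>0$, the number of positive integer sequences that obey this bound is at most
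$$\exp((1+\nu)\Sigma)\Big(\sum_{J\ge1}J^{-1-\nu}\Big)^m\le \exp((1+\nu)\Sigma)\,(1+1/\nu)^m .$$
Take $\nu=m/\Sigma$. By (8), the logarithm of this number is at most
$$\Sigma+m+m\ln(1+\Sigma/m)\le m(2\delta\sqrt\lambda+C\ell).$$
The positions of the good pairs add at most
$$\sum_{j=1}^{j_*}\lceil m/2^j\rceil\ln S_j\le Cm\ell+Cj_*(j_*+\ell)$$
to $\ln N_T$. As $T\to\infty$, we have $j_*=O(\ln m)$ and $m/T\to W/\delta$. This proves (7). ∎

A convex body with a small value of $\kappa$ has few narrow directions. This lets us choose $n_0$ independently of $n$.

**Lemma 4.** Let $K$ be a convex body. One can choose $\delta$, $n_0$, the basis and a convex $\Omega$ in Theorem 3 so that $\Omega+Z+\delta B\subseteq K$ and the right side of (7) is at most $Wh(K)(1+C\varepsilon(K))$. Moreover,
$$h(K)\le2\sqrt{\lambda(K)}\le h(K)\min\{14,\,1+C\varepsilon(K)\}. \tag{9}$$

*Proof.* Write $h,\gamma,\kappa,\varepsilon$ for the quantities of $K$, and translate so that $\gamma B\subseteq K$. Since $(K/2)^{\gamma/2}\subseteq K$, Lemma 2 and $\kappa\ge1$ give
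$$\lambda(K)\le h^2+4\pi^2/\gamma^2\le49h^2 .$$

Apply (P4) to the interiors of $K$ and $-K$. It gives a point $x_c$ such that the symmetric convex body $Q:=(K-x_c)\cap(x_c-K)$ has $\lambda(Q)\le2\lambda(K)$. Let $\|\cdot\|_Q$ be the norm with unit ball $Q$. Choose $\xi_1,\xi_2,\dots$ successively, with $\xi_i$ maximizing $\|\cdot\|_Q$ among unit vectors orthogonal to its predecessors. The numbers $\|\xi_i\|_Q$ are nonincreasing.

Every chord of $Q$ parallel to $\xi_i$ has length at most $2/\|\xi_i\|_Q$. Summing the one-dimensional Poincaré inequalities in these directions gives
$$\frac{\pi^2}{4}\sum_i\|\xi_i\|_Q^2\le\lambda(Q)\le98h^2 ,$$
so $\|\xi_i\|_Q\le7h/\sqrt i$. By the choice of the basis,
$$\|v\|_Q\le\frac{7h\,\|v\|}{4^{j-1}\sqrt{n_0}}\qquad(v\in H_j,\ j\ge1). \tag{10}$$

Now choose
$$\beta:=\varepsilon/10,\qquad \delta:=\beta\gamma,\qquad n_0:=\lceil(28\kappa)^2\rceil,\qquad \Omega:=\big((1-5\beta)K+\beta x_c\big)^\delta .$$
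By (10), every element of $\sum_{j\ge1}2^j\delta(B\cap H_j)$ has $Q$-norm at most $28h\delta/\sqrt{n_0}\le\beta$. Convexity then gives
$$\Omega+Z+\delta B\subseteq(1-5\beta)K+4\beta(\gamma B)+\beta(x_c+Q)\subseteq K .$$

By Lemma 2 and $\beta\le1/10$,
$$2\sqrt{\lambda(\Omega)}\le\frac{h}{1-5\beta}+\frac{2\pi}{\delta}\le h\Big(1+10\beta+\frac{2\pi}{\beta\kappa}\Big).$$
In particular $\delta\sqrt{\lambda(\Omega)}\le\kappa+\pi$, so the logarithm in (7) is at most $C\ln(1+\kappa)$. The right side of (7) is therefore at most
$$Wh\Big(1+10\beta+\frac{C\ln(1+\kappa)}{\beta\kappa}\Big)\le Wh(1+C\varepsilon).$$
The remaining parts of (9) follow from $\lambda(K)\le\lambda(\Omega)$ and (P2). ∎

**Lemma 5.** Let $\sigma>0$ and $x'\in\mathbb R^n$, and suppose that $x(t_0)$ lies in a known bounded set $D$. Some digital controller, with input constant between clock instants, guarantees
$$\|x(t_0+t)-(1-t)x(t_0)-tx'\|\le\sigma\qquad(0\le t\le1).$$
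Its size is at most $C'(1+\operatorname{diam}D)^n$, where $C'$ depends only on $n$, $W$ and $\sigma$.

*Proof.* The sensor sends a point $\hat x$ of a fixed net of $D$ with $\|\hat x-x(t_0)\|\le\sigma/3$. The actuator applies the constant input $x'-\hat x$ together with the following correction.

Divide the unit interval into periods of equal length $\tau'\le\sigma/(3W)$. At time $t_0+k\tau'$, the sensor sends a point $q_k$ of a fixed net of $WB$ that is within $\sigma/3$ of $z(t_0+k\tau')-z(t_0)$. Put $q_0=q_{-1}=0$. During the following period, the correction is $-(q_k-q_{k-1})/\tau'$.

As in Step 3 of Theorem 3, the uncorrected part of the disturbance has norm at most $W\tau'+\sigma/3$. The error in $\hat x$ contributes at most another $\sigma/3$. The size bound follows from the sizes of the nets. ∎

*Proof of Theorem 1.* Induction on $\vartheta$ gives finitely many pairs $(t',\psi')$ with $\rho^{\psi'}(x^*(t'))>r$ and the following property. Every signal with $\rho^{\psi'}(x(Tt'))\ge r$ for all these pairs has $\rho^{\vartheta_T}(x,0)\ge r$. Indeed, one selects a maximizing instant for each $F$ and a maximizing branch for each disjunction.

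Let $0=c_0<\dots<c_q$ consist of $0$, these instants, and all $a_k$ and $b_k$. Each interval $(c_{i-1},c_i)$ is either *free*, meaning disjoint from $\mathcal I$, or has $K(t)$ equal to a fixed body $K_i$. In the second case $K_i$ contains $K(c_{i-1})$ and $K(c_i)$, because the intervals $[a_k,b_k]$ are closed.

For the lower bound, note that a successful controller keeps the state in $K_i$ during $[Tc_{i-1},Tc_i]$. Lemma 1 applies to every disturbance history up to time $Tc_{i-1}$, so its bounds multiply over the intervals that are not free. Hence
$$\ln N(\theta_T,r)\ge TW\int_{\mathcal I}h(K(t))\,dt-O(1).$$

For the upper bound, take the data of Lemma 4 for each $K_i$, with margin $\delta_i$ and starting point $e_{0,i}$. Choose $\sigma>0$ so small that

- $2\sigma\le\delta_i$ for all $i$;
- $x^*(c_i)+2\sigma B\subseteq K(c_i)$ whenever $c_i\in\mathcal I$;
- $\rho^{\psi'}\ge r$ on $x^*(t')+\sigma B$ for all the pairs above.

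It then suffices, for each $i$, to steer every state in $x^*(c_{i-1})+\sigma B$ at time $Tc_{i-1}$ into $x^*(c_i)+\sigma B$ at time $Tc_i$. Unless the interval is free, the state must stay in $K_i$ on the way. Let $T$ be so large that every interval lasts more than two time units.

On a free interval, apply $u=0$ until one time unit remains, and then use Lemma 5. The set $D$ has diameter $O(T)$, so this costs $O(\ln T)$ nats.

On any other interval, use Lemma 5 during the first time unit to reach $e_{0,i}+\sigma B$. The $\sigma$-balls around both ends of the segment lie in $K_i$, so the state stays in $K_i$ by convexity. Next, run the controller of Theorem 3 until one time unit remains. Its initial offset from $e_{0,i}$ is at most $\sigma$, so Lemma 4 gives $x(t)+\sigma B\subseteq K_i$ throughout. Finally, use Lemma 5 with $D=K_i$ and $x'=x^*(c_i)$. Again the state stays in $K_i$.

The two transfers cost $O(1)$ nats. The middle phase costs at most
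$$T(c_i-c_{i-1})\,Wh(K_i)\big(1+C\varepsilon(K_i)\big)+o(T).$$
The size of the whole controller is at most the product of the sizes of its phases, which gives the upper bound. ∎

*Proof of Theorem 2.* The lower bound follows from Lemma 1. For the upper bound, apply Theorem 3 with $\Omega=(K_{r'}^\psi)^\delta$ and $n_0=n$, so that $Z=2\delta B$. As on a free interval above, reach $e_0+\delta B$ at time $T$ with $O(\ln T)$ nats. Then run the controller on $[T,2T]$. The state remains in $K_{r'}^\psi+5\delta B$, which lies in $K_r^\psi$ by the Lipschitz bound. Lemma 2 gives $2\sqrt{\lambda(\Omega)}\le h(K_{r'}^\psi)+2\pi/\delta$, and (7) completes the proof. ∎

**Remark 1.** The upper bounds, divided by $\ln2$, also hold for the total length of prefix-free binary packets. By Kraft's inequality, the index $J$ in Step 4 can be sent with $\lceil\log_2((1+1/\nu)J^{1+\nu})\rceil$ bits. The position of a pair takes $\lceil\log_2S_j\rceil$ bits. Rounding up adds at most $2m+j_*$ bits, which only changes $C$.

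**Remark 2.** Consider event-triggered controllers with clock period $\Delta$ and packets of $b$ bits. Suppose that they keep the state in $K$ over arbitrarily long durations $T$ with at most $\nu T$ triggerings, where $\nu\Delta\le1$. They produce at most $(\mathrm e\,2^b/(\nu\Delta))^{\nu T+O(1)}$ strings, so Lemma 1 gives
$$\nu\,\ln\frac{\mathrm e\,2^b}{\nu\Delta}\ge Wh(K).$$
The controller of Theorem 3 transmits periodically. For a convex body $K$, event triggering can therefore reduce the worst-case information rate below that of periodic variable-length packets by at most the factor $1+C\varepsilon(K)$.

**Remark 3.** The correction factor in Theorem 1 cannot be dropped. For $K=[-\gamma,\gamma]$ we have $h=1/\gamma$, while the exact rate is $(2\ln2)\,W/\gamma$. It is achieved by sending the sign of $x$ with period $\gamma/(2W)$ and holding $u=\mp W$. For the converse, replace $|A_\omega|$ by $2^{|A_\omega|/\gamma}$ in the proof of Lemma 1. Each length grows at rate at least $2W$. Splitting a set of length $l\le2\gamma$ into $k$ parts does not decrease the sum, because $k\,2^{l/(k\gamma)}\ge2^{l/\gamma}$.

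## V. Examples

The rates in this section are obtained in closed form. Throughout, Assumptions 1–3 hold, $\theta=G_{[1,2]}\psi$, $K=K_r^\psi$, and $R$ denotes either $\underline R$ or $\overline R$. Theorem 1 and (9) give
$$\frac1{1+C\varepsilon(K)}\le\frac{R}{2W\sqrt{\lambda(K)}}\le1+C\varepsilon(K). \tag{11}$$
By (9), $\varepsilon(K)\to0$ whenever $\gamma(K)^2\lambda(K)\to\infty$.

*Balls and boxes.* A ball of radius $\gamma$ has $h=n/\gamma$, so $R\sim Wn/\gamma$ as $n\to\infty$. The cube $[-\gamma,\gamma]^n$ has $\lambda=n\pi^2/(4\gamma^2)$, so
$$R\sim\pi W\sqrt n/\gamma .$$
For system (1), the volume method of [6], [8] gives the lower bound $Wn(|B|/|K|)^{1/n}$. For the cube, this has the constant $\sqrt{\pi \mathrm e/2}\approx2.07$ in place of $\pi$. For $[-\gamma,\gamma]\times[-\Gamma,\Gamma]^{n-1}$ with $n\ge2$, it tends to zero as $\Gamma\to\infty$, whereas $R\ge W/\gamma$.

*A team of agents.* Eigenvalues add over Cartesian products. By (11), the rates $R_i$ of tasks on disjoint groups of coordinates therefore combine as $(\sum_iR_i^2)^{1/2}$, up to absolute constants. Here $W$ bounds the stacked disturbance.

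For instance, take $M$ agents, each with a planar position and a heading, and with a constant input matrix. Require each position to stay within $10$ of its goal and each heading within $5$ of its target. These are the goal tolerances of the experiment in [1]. Let $j_0\approx2.405$ be the first zero of the Bessel function of order zero. For $r=0$ and $M\to\infty$,
$$R\sim W\sqrt{M\Big(\frac{4j_0^2}{10^2}+\frac{\pi^2}{5^2}\Big)}\approx0.79\,W\sqrt M .$$
Holding the stacked state in the largest ball inside $K$ would cost at least $0.6\,WM$.

*Coupled predicates.* The square-root law remains an upper bound when predicates share coordinates, as proximity constraints between agents do.

**Corollary 1.** In the setting of this section, let $\psi=\bigwedge_i\mu_i$. Suppose that the function of $\mu_i$ is $1$-Lipschitz and depends only on the orthogonal projection $\Pi_ix$ onto a subspace of dimension $k_i\ge1$. If some state has robustness at least $r+\gamma$, with $\gamma>0$, then
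$$\overline R\le\frac{CW}{\gamma}\Big(\sum_ik_i^2\Big)^{1/2}.$$

*Proof.* A translate of $K$ contains the intersection of the symmetric convex cylinders $Q_i:=\{x:\|\Pi_ix\|\le\gamma\}$. The Gaussian correlation inequality [22] states that the centered Gaussian measure of an intersection of symmetric convex sets is at least the product of their measures. Apply it to a Brownian path sampled on finer and finer grids. The probability that the path stays in $\bigcap_iQ_i$ is then at least the product of the probabilities that it stays in each $Q_i$.

By (P3), $\lambda(K)$ is at most the sum of the eigenvalues of the $k_i$-dimensional balls of radius $\gamma$. By (9), these are at most $49k_i^2/\gamma^2$. Now use (11). ∎

Products of balls show that this bound is sharp up to the constant.

## VI. Conclusion

For a fully actuated system with a constant input matrix and a Euclidean disturbance bound, the sustained communication needed by a concave STL task of the form (2) is governed by the Cheeger constants of its "always" constraints. The characterization holds up to an absolute factor in every dimension, and it becomes exact as the product of Cheeger constant and inradius grows. It gives a benchmark for any digital implementation of an event-triggered STL controller on such a system.

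The controller is obtained by a probabilistic existence argument and is not claimed to be computationally efficient. Its rate is an average, so individual packets may be long. Unlike the controller of [1], it needs the bound $W$ and a constant input matrix. State-dependent input matrices, input constraints and non-ellipsoidal disturbance sets remain open.

## References

[1] L. Lindemann, D. Maity, J. S. Baras, and D. V. Dimarogonas, "Event-triggered feedback control for signal temporal logic tasks," *Proc. IEEE CDC*, 2018; arXiv version, 2020.

[2] O. Maler and D. Nickovic, "Monitoring temporal properties of continuous signals," *Proc. FORMATS/FTRTFT*, 2004.

[3] A. Donzé and O. Maler, "Robust satisfaction of temporal logic over real-valued signals," *Proc. FORMATS*, 2010.

[4] L. Lindemann, C. K. Verginis, and D. V. Dimarogonas, "Prescribed performance control for signal temporal logic specifications," *Proc. IEEE CDC*, 2017.

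[5] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "Time-triggering versus event-triggering control over communication channels," arXiv:1703.10744.

[6] G. N. Nair, F. Fagnani, S. Zampieri, and R. J. Evans, "Feedback control under data rate constraints: An overview," *Proc. IEEE*, vol. 95, 2007.

[7] F. Colonius and C. Kawan, "Invariance entropy for control systems," *SIAM J. Control Optim.*, vol. 48, 2009.

[8] M. S. Tomar, M. Rungger, and M. Zamani, "Invariance feedback entropy of uncertain control systems," arXiv:1706.05242.

[9] M. S. Tomar and M. Zamani, "On a notion of entropy for reachability properties," arXiv:2203.00767.

[10] E. U. Atay, V. Chandrasekaran, and V. Kostina, "Rate-cost tradeoffs in nonlinear control," arXiv:2604.20369.

[11] P. Buser, "A note on the isoperimetric constant," *Ann. Sci. École Norm. Sup.*, vol. 15, 1982.

[12] R. Brooks, "A relation between growth and the spectrum of the Laplacian," *Math. Z.*, vol. 178, 1981.

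[13] L. Brasco, "On principal frequencies and isoperimetric ratios in convex sets," *Ann. Fac. Sci. Toulouse Math.*, vol. 29, 2020.

[14] G. Petridis, "New proofs of Plünnecke-type estimates for product sets in groups," *Combinatorica*, vol. 32, 2012.

[15] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[16] I. Newman, "Private vs. common random bits in communication complexity," *Inf. Process. Lett.*, vol. 39, 1991.

[17] J. Pearson, J. P. Hespanha, and D. Liberzon, "Control with minimal cost-per-symbol encoding and quasi-optimality of event-based encoders," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[18] F. Maggi, *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge Univ. Press, 2012.

[19] J. Cheeger, "A lower bound for the smallest eigenvalue of the Laplacian," in *Problems in Analysis*. Princeton Univ. Press, 1970.

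[20] K. L. Chung and Z. Zhao, *From Brownian Motion to Schrödinger's Equation*. Springer, 1995.

[21] E. H. Lieb, "On the lowest eigenvalue of the Laplacian for the intersection of two domains," *Invent. Math.*, vol. 74, 1983.

[22] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, 2014.
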